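# The Sample Size at Which Minimum Energy Designs Reproduce a Joint Distribution

Claude

*Autonomous unpublished manuscript*

Minimum energy designs (MEDs) are known to converge to their target distribution when the dimension $p$ is fixed and the number of points $n$ grows. This article determines how large $n$ must be when $p$ also grows and the error is the discrepancy over all convex sets. The energy exponent can be any $k\in[(1+s)p,\infty]$, with $s>0$ fixed. The target may be dependent or multimodal, provided that the logarithm of the charge function obeys a Lipschitz bound free of $p$. On a ball, and on $\mathbb R^p$ under a tail condition, the worst-case discrepancy tends to zero if and only if $n^{1/p}/p\to\infty$. On the cube, $n^{1/p}/p\to\infty$ is necessary and $n^{1/p}/p^{3/2}\to\infty$ is sufficient. Even for the uniform target on the cube, maximin designs have discrepancy close to one for most $n$, on a logarithmic scale, as long as $n^{1/p}$ is small compared with $\sqrt p$.

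KEY WORDS: Curse of dimensionality; Discrepancy; Maximin distance designs; Riesz energy; Space-filling designs.

## 1. INTRODUCTION

A representative sample is often used to estimate the probability of a region. A Bayesian analyst may want the weight of one mode of a posterior, and an engineer may want the chance that several specifications hold together. Such quantities depend on the joint distribution of many variables. We therefore need to know how many points a sampling method requires to get them right.

Joseph et al. (2015) proposed the *minimum energy design* (MED) as a deterministic sample. They proved that, with equal charges, an MED of smallest index on $[0,1]^p$ is asymptotically uniform. They also argued heuristically that the charge $q=f^{-1/(2p)}$ produces a general density $f$. The equal-charge case is the maximin distance design of Johnson, Moore, and Ylvisaker (1990).

Stronger limit theorems are available. Hardin and Saff (2005) and Borodachov, Hardin, and Saff (2007, 2008a, 2008b) found the limiting distribution of weighted and unweighted energy minimizers and best packings on compact rectifiable sets, with no index condition. Joseph et al. (2019) proved convergence on the cube for Lipschitz charges and generalized distances. These theorems fix $p$ and $f$ and let $n\to\infty$. They do not say when the limit takes effect. The question matters because Joseph et al. (2019) observed distorted MEDs already in ten dimensions, and packing criteria are very sensitive to the boundary of a high-dimensional cube (Pronzato and Zhigljavsky 2026).

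We prove a limit theorem that is uniform in the dimension, the energy exponent, and a Lipschitz class of targets. It includes the maximin criterion and the choice $k=4p$ used by Joseph et al. (2015). On a ball or on $\mathbb R^p$, the sample size condition that we obtain, $n^{1/p}/p\to\infty$, is necessary as well as sufficient for this class. To our knowledge, no earlier published theorem identifies this threshold.

The difficulty is that the optimal packing and energy constants are known only up to factors exponential in $p$. The usual division of the region into small cubes is also too wasteful, because it makes cuts in all $p$ directions. We cut only along level sets of $f$. We then compare each piece, from above and from below, with the same unknown constant, which cancels.

Section 2 states the theorems, Section 3 applies them to some standard targets, and Section 4 lists what remains open. All proofs are in the appendices.

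## 2. MINIMUM ENERGY DESIGNS IN GROWING DIMENSION

### 2.1 Energy Criterion and Discrepancy

Let the target $\mathcal P$ have density $f\propto e^{-pv}$ on a region $\mathcal X\subseteq\mathbb R^p$, so that the charge function is $q=e^{v/2}$. An MED is a design $D=\{x_1,\dots,x_n\}\subset\mathcal X$, $n\ge2$, that minimizes

$$
\mathrm{GE}_k(D)=\Big\{\sum_{i<j}\Big(\frac{q(x_i)q(x_j)}{\|x_i-x_j\|}\Big)^k\Big\}^{1/k}.
\tag{1}
$$

For $k=\infty$, the criterion is the largest of the ratios in (1). We impose no condition on the index. Let $\mathcal P_n$ be the empirical distribution of $D$, and put

$$
m=n^{1/p},\qquad \Delta(D)=\sup_{A\text{ convex}}|\mathcal P_n(A)-\mathcal P(A)|.
$$

Thus $m$ is the number of levels of a full factorial design of the same size. The discrepancy $\Delta$ controls all boxes, balls, and half-spaces at once.

MEDs are equivariant under translations and dilations, so we may normalize the region. Write $B_r$ for the open ball of radius $r$ about the origin, and fix $L\ge1$. We consider two classes of targets.

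*Condition B.* The region is compact and convex, with $\bar B_{1/\kappa}\subseteq\mathcal X\subseteq\bar B_1$. The function $v$ is $L$-Lipschitz and $v(0)=0$.

*Condition U.* The region is $\mathbb R^p$. The function $v$ is locally Lipschitz, $v(0)=0$, and

$$
\|\nabla v(x)\|\le L(1+\|x\|)^L\ \text{ a.e.},\qquad e^{v(x)}\ge\|x\|^2/L .
$$

A ball has $\kappa=1$ and a cube has $\kappa=\sqrt p$. On the unscaled cube $[0,1]^p$, Condition B says that $\log f$ is $2L\sqrt p$-Lipschitz. This is the natural order: it holds for every product of densities whose logarithms are $2L$-Lipschitz. Neither condition involves independence, log-concavity, or unimodality.

### 2.2 Limiting Distribution

Fix $s\in(0,1]$. Our first result is a finite-sample bound.

**Theorem 1.** *There is a constant $C$, depending only on $L$ and $s$, such that under Condition B every MED with $k\in[(1+s)p,\infty]$ satisfies*

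$$
\Delta(D)\le C\Big(\frac{\kappa p}{n^{1/p}}\Big)^{s/(4+8s)} .
$$

*For $k=\infty$, the exponent $s/(4+8s)$ can be replaced by $1/2$.*

For fixed $p$, this recovers Theorem 1 of Joseph et al. (2015), and their Result 1 for Lipschitz charges, with a rate. The main point is that $C$ does not depend on $p$, $k$, or the particular target. The next result removes the bounded region.

**Theorem 2.** *For every $\delta>0$ there is a constant $C$, depending only on $\delta$, $L$, and $s$, such that under Condition U every MED with $k\in[(1+s)p,\infty]$ and $n^{1/p}\ge Cp$ satisfies $\Delta(D)\le\delta$.*

The tail requirement in Condition U says that $f(x)=O(\|x\|^{-2p})$, and this order cannot be weakened. If $\|x\|/q(x)$ is unbounded, we can choose $x_2,x_3,\dots$ successively so that all ratios in (1) are as small as we please. The infimum of (1) is then zero, and no MED exists. If $\|x\|/q(x)\to0$ at infinity, an MED exists, because (1) tends to infinity as any point moves off to infinity.

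### 2.3 Necessity of the Sample Size

The factor $p$ in these theorems cannot be removed.

**Theorem 3.** *Let $\mathcal X$ be the unit ball, the inscribed cube $[-p^{-1/2},p^{-1/2}]^p$, or $\mathbb R^p$. For all $p$, $n$, and $k$, there are a target satisfying Condition B or U, as appropriate, with $L=1$, and an MED for this target, such that*

$$
\Delta(D)\ge\frac1{336}\min\Big(1,\frac{p}{n^{1/p}}\Big).
$$

*This error occurs on a half-space.*

Theorems 1–3 together give the threshold.

**Corollary.** *Fix $L$ and $s$, and let $p$, $n$, and $k\ge(1+s)p$ vary arbitrarily. Consider the supremum of $\Delta(D)$ over all MEDs for all targets satisfying Condition B on the unit ball, or over all MEDs for all targets satisfying Condition U. Each supremum tends to zero if and only if $n^{1/p}/p\to\infty$.*

This is a worst-case statement, and the target in Theorem 3 depends on $n$. One might hope that the uniform target needs far fewer points. The next theorem shows that it also needs $p^{cp}$ points for some $c>0$.

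**Theorem 4.** *Let $\mathcal X=[0,1]^p$, $f\equiv1$, $k=\infty$, and $0<\eta\le1/4$. There is a set $\mathcal E$ of integers, depending on $p$ and $\eta$, with*

$$
\sum_{n\in\mathcal E,\ n\le N}\frac1n\le 274\,\frac{\log^2(1/\eta)}{\eta}\,N^{2/p}\qquad\text{for all }N,
\tag{2}
$$

*such that for every $n\ge2$ outside $\mathcal E$ and every $n$-point MED, some axis-parallel box $A\subset\mathcal X$ has $\operatorname{vol}(A)-\mathcal P_n(A)\ge1-3\eta$.*

The sum of $1/n$ over all $n\le N$ is about $p\log N^{1/p}$. Hence $\mathcal E$ is a vanishing fraction of these sample sizes, on the logarithmic scale, when $2\le N^{1/p}=o(\sqrt p)$.

## 3. APPLICATIONS

### 3.1 Sampling From Multivariate Densities

Consider a normal distribution whose covariance eigenvalues lie in $[1/K,K]$ and whose mean has norm at most $K\sqrt p$. After the coordinates are divided by $\sqrt p$, it satisfies Condition U with $L$ depending only on $K$. An example is the covariance $\Sigma_{ij}=0.9^{|i-j|}$ studied by Joseph et al. (2015), for which $K=19$ works in every dimension.

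Any finite mixture of such distributions satisfies the same condition. Indeed, $\nabla v$ is a convex combination of the component gradients, and $f(x)/f(0)$ is at most the largest component ratio. So $(Cp)^p$ points suffice for an MED to give every convex region its correct probability within $\delta$, whatever the number and weights of the modes.

For the standard multivariate $t$ distribution with $\nu$ degrees of freedom, the same scaling gives

$$
v(x)=\tfrac12(1+\nu/p)\log(1+p\|x\|^2/\nu).
$$

If $\nu\ge p$, Condition U holds with $L=2$ by Bernoulli's inequality. If $\nu<p$, then $\|x\|/q(x)$ is unbounded and no unconstrained MED exists.

### 3.2 Maximin Designs as Uniform Designs

Fix $\delta\in(0,1)$. Let $N^*(p)$ be the least $N$ such that every maximin design on $[0,1]^p$ with at least $N$ points has error at most $\delta$ on all axis-parallel boxes. For large $p$,

$$
(c\,p^{1/2})^p\le N^*(p)\le(C\,p^{3/2})^p,
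$$

where $c,C>0$ depend only on $\delta$. The upper bound is Theorem 1.

For the lower bound, choose $\eta\le1/4$ with $1-3\eta>\delta$, and take $N=(2c\sqrt p)^p$ in (2). The sum of $1/n$ over $2^{-p}N<n\le N$ is at least $(p-1)\log2$. For small $c$ this exceeds the right side of (2), so some $n$ in this range lies outside $\mathcal E$.

Thus $\log N^*(p)$ has exact order $p\log p$. In contrast, there are designs with $O(p/\delta^2)$ points and error at most $\delta$ on all boxes anchored at the origin (Heinrich et al. 2001).

## 4. CONCLUDING REMARKS

We have shown that, on a ball or on $\mathbb R^p$, MEDs reproduce all targets in our Lipschitz classes exactly when $n^{1/p}/p\to\infty$. On the cube we have not found the exact power of $p$ that $n^{1/p}$ must exceed. It lies between $1$ and $3/2$ for the Lipschitz class, and between $1/2$ and $3/2$ for maximin designs with the uniform target.

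We do not claim that the rate exponents in Theorem 1 are optimal, and the constants grow exponentially with $L$. The theorems concern global minimizers of (1). They do not cover $k\le p$ or designs built one point at a time.

## APPENDIX A: FIVE LEMMAS

Throughout this appendix, $k\in[(1+s)p,\infty]$ and $\alpha=p/k\in[0,1)$. For $k=\infty$, we read $t^k$ as $0$ if $t\le1$ and as $\infty$ otherwise. For a finite set $S$, define

$$
\Gamma_r(S)=\#S-\sum_{\{x,y\}\subset S}\Big(\frac r{\|x-y\|}\Big)^k,\qquad
G_\psi(S)=\#S-\sum_{\{x,y\}\subset S}\Big(\frac{\psi\,q(x)q(y)}{\|x-y\|}\Big)^k .
$$

Both functions are subadditive over disjoint unions. For every $\psi>0$, an MED maximizes $G_\psi$ among $n$-point designs.

A set is *$r$-separated* if all its interpoint distances are at least $r$. Call $S$ *$r$-thin* if $\sum_{y\in S\setminus\{x\}}(r/\|x-y\|)^k\le1$ for every $x\in S$. An $r$-thin set is $r$-separated and satisfies $\#S\le2\Gamma_r(S)$. Deleting a point that violates thinness does not decrease $\Gamma_r$. By compactness, the maximum of $\Gamma_r$ over the finite subsets of a compact set is therefore attained at an $r$-thin set.

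Let $N(T)$ be the maximum of $\Gamma_1$ over subsets of $[0,T]^p$, and put

$$
\lambda=\liminf_{T\to\infty}N(T)/T^p .
$$

For $\rho,b\ge1$, let $\beta(\rho,b)=(1+1/s)(3b\rho^{-s})^p$ if $k<\infty$, and $\beta(\rho,b)=0$ if $k=\infty$.

**Lemma A.1.** *If $Y$ is $(r/b)$-separated, then for every $x\in\mathbb R^p$,*

$$
\sum_{y\in Y,\ \|x-y\|\ge\rho r}\Big(\frac r{\|x-y\|}\Big)^k\le\beta(\rho,b).
$$

*Proof.* The case $k=\infty$ is immediate. By a volume comparison, at most $(2bt+1)^p\le(3bt)^p$ points of $Y$ lie within distance $tr$ of $x$ when $t\ge1$. The sum is therefore at most

$$
\int_\rho^\infty kt^{-k-1}(3bt)^p\,dt=\frac{k}{k-p}(3b)^p\rho^{p-k}\le\beta(\rho,b).\qquad\square
$$

The next lemma gives upper and lower bounds with the same constant $\lambda$. Part (a) is the classical averaging over translations. Part (b) adapts to energies the insertion argument for finite packings of Betke, Henk, and Wills (1994); see also Bezdek and Lángi (2015).

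**Lemma A.2.**

(a) *Every compact set $A$ contains an $r$-thin set $S$ with $\Gamma_r(S)\ge\lambda r^{-p}\operatorname{vol}(A)$.*

(b) *For every finite $S$ and $\rho\ge1$,*
$$\Gamma_r(S)\le\beta(\rho,1)\,\#S+\lambda r^{-p}\operatorname{vol}(S+B_{\rho r}).$$

(c) *$c_s^p\le\lambda\operatorname{vol}(B_1)\le2^p$, where $c_s>0$ depends only on $s$.*

*Proof.* By scaling, take $r=1$. Let $Y\subset[0,T]^p$ be a $1$-thin set attaining $N(T)$. If a random subset of $Y$ contains each point with probability $\theta$, it contains each pair with probability at most $\theta$. Its expected value of $\Gamma_1$ is then at least $\theta N(T)$.

(a) Translate $A$ into $[0,c]^p$ for some $c$, and let $u$ be uniform on $[-T,c]^p$. The observation above applies to $(Y+u)\cap A$ with $\theta=\operatorname{vol}(A)/(T+c)^p$. Let $T\to\infty$.

(b) We may assume $\Gamma_1(S)>-\infty$. Take $H>\operatorname{diam}S+2\rho$, let $u$ be uniform on $[0,H)^p$, and put $W=S+H\mathbb Z^p+u$. Delete from $Y$ all points in $W+B_\rho$, and insert the points of $W\cap[0,T]^p$.

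Each point of $Y$ is deleted with probability $\theta=\operatorname{vol}(S+B_\rho)/H^p$. The expected number of inserted points is $(T/H)^p\#S$. Each pair in $S$ has, on average, at most $(T/H)^p$ inserted copies. By Lemma A.1, the interaction of an inserted point with the surviving points of $Y$ is at most $\beta(\rho,1)$. Since $k>p$, its interaction with the other copies of $S$ is $o(1)$ as $H\to\infty$, uniformly in $T$.

The maximality of $Y$ now gives

$$
N(T)\ge(1-\theta)N(T)+(T/H)^p\{\Gamma_1(S)-\beta(\rho,1)\#S-o(1)\}.
$$

The expression in braces is thus at most $\operatorname{vol}(S+B_\rho)N(T)/T^p$. Let $T\to\infty$ along a sequence attaining $\lambda$, and then let $H\to\infty$.

(c) The balls of radius $1/2$ about the points of $Y$ are disjoint, which gives the upper bound. For the lower bound, apply (b) to a single point, with $\rho=\rho_s$ chosen so that $\beta(\rho_s,1)\le1/2$ for all $p$. This gives $c_s=1/(2\rho_s)$. $\square$

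In the rest of this appendix we assume Condition B. Extend $v$ to an $L$-Lipschitz function on $\mathbb R^p$. Put $V=pv$ and $Z=\int_{\mathcal X}e^{-V}$, and let $Q$ be the measure on $\mathbb R^p$ with density $e^{-V}/Z$. It agrees with $\mathcal P$ on $\mathcal X$.

For $h>0$ we have $\mathcal X+\bar B_h\subseteq(1+\kappa h)\mathcal X$. The substitution $z=(1+\kappa h)y$ therefore gives

$$
Q\big((\mathcal X+\bar B_h)\setminus\mathcal X\big)\le e^{(1+L)\kappa ph}-1 .
\tag{A.1}
$$

The next lemma is a form of the familiar bound on the weighted surface area of a convex set; compare Ball (1993).

**Lemma A.3.** *If $\kappa ph\le1$ and $A\subseteq\mathcal X$ is convex, then*

$$
\mathcal P(A+B_h)\le\mathcal P(A)+C\kappa ph,\qquad
\mathcal P(A^c+B_h)\le\mathcal P(A^c)+C\kappa ph,
$$

*where $C$ depends only on $L$.*

*Proof.* Assume that $A$ is nonempty, and define

$$
\varphi(x)=\max_{\|\xi\|=1}\Big\{\xi'x-\sup_{y\in A}\xi'y\Big\}.
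$$

This function is convex and $1$-Lipschitz. It is nonpositive on $A$ and nonnegative outside $A$. It therefore suffices to bound $\mathcal P(-h<\varphi\le h)$.

At almost every point, $\varphi$ is differentiable and $\|\nabla\varphi\|=1$. At such points put $\Phi(x)=x+2h\nabla\varphi(x)$. Convexity gives

$$
\varphi(\Phi(x))\ge\varphi(x)+2h,\qquad \|\Phi(x)-\Phi(y)\|\ge\|x-y\|.
$$

So $\Phi$ does not decrease volume, and it changes $V$ by at most $2Lph$. Up to a null set, it maps $\mathcal X\cap\{\varphi>-h\}$ into $(\mathcal X+\bar B_{2h})\cap\{\varphi>h\}$. By (A.1),

$$
\mathcal P(\varphi>-h)\le e^{2Lph}\big\{\mathcal P(\varphi>h)+e^{2(1+L)\kappa ph}-1\big\}.
$$

Subtracting $\mathcal P(\varphi>h)$ completes the proof. $\square$

Define $M(\psi)=\lambda Z\psi^{-p}$. The following lemma is the main estimate.

**Lemma A.4.** *There is $C=C(L,s)$ with the following property. Put $\varepsilon=C(\kappa p/m)^{s/(1+2s)}$ if $k<\infty$, and $\varepsilon=C(\kappa p/m)^{1/2}$ if $k=\infty$. Suppose that $\varepsilon\le1/16$ and $M=M(\psi)\ge n/4$.*

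(a) *Some finite $S\subset\mathcal X$ has $G_\psi(S)\ge(1-\varepsilon)M$.*

(b) *If $A\subseteq\mathcal X$ is convex and $A'$ is either $A$ or $\mathcal X\setminus A$, then every finite $S\subseteq A'$ satisfies*
$$G_\psi(S)\le\varepsilon\,\#S+M\{\mathcal P(A')+\varepsilon\}.$$

*Proof.* On $\mathcal X$ we have $|v|\le L$, so $e^{-L}\le q(x)q(y)\le e^L$. Lemma A.2(c) gives $\lambda Z\le(2e^L)^p$, and hence $\psi\le8e^L/m$.

Take $\rho=(\kappa p/m)^{-1/(1+2s)}$ if $k<\infty$, and $\rho=1$ if $k=\infty$. Put

$$
r=e^L\psi,\qquad h=8e^{2L}\rho/m\ge\rho r,\qquad a=Lph,\qquad\beta=\beta(\rho,e^{2L}).
$$

If $C$ is large enough, the assumption $\varepsilon\le1/16$ makes $\kappa p/m$ small. Then $\rho\ge1$, $\kappa ph\le1$, and $\beta\le1/2$. Moreover, $\beta$ and $(\kappa ph)^{1/2}$ are at most $C'\varepsilon/C$, where $C'$ depends only on $L$ and $s$. It is therefore enough to prove (a) and (b) with errors of order $\beta+(\kappa ph)^{1/2}$.

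(a) Let $\tau=\sqrt a$ and $V_j=u+j(\tau+a)$ for $j\in\mathbb Z$. Consider the layers

$$
A_j=\{x\in\mathcal X:V_j-\tau\le V(x)\le V_j\}.
$$

Averaging over $u\in[0,\tau+a)$ shows that some $u$ gives

$$
\sum_j\mathcal P(A_j)\ge\frac{\tau}{\tau+a}\ge e^{-\sqrt a}.
$$

Put $r_j=\psi e^{V_j/p}$, which is at least $\psi q(x)q(y)$ for $x,y\in A_j$. By Lemma A.2(a), there are $r_j$-thin sets $S_j\subseteq A_j$ with

$$
G_\psi(S_j)\ge\Gamma_{r_j}(S_j)\ge\lambda\psi^{-p}e^{-V_j}\operatorname{vol}(A_j)\ge Me^{-\tau}\mathcal P(A_j).
$$

Since $V$ is $Lp$-Lipschitz, different layers are at distance at least $h\ge\rho r$. Also, $r_j\ge e^{-2L}r$ for every nonempty layer. Thus $S=\bigcup_jS_j$ is $e^{-2L}r$-separated. By Lemma A.1, the interactions between different layers total at most $\beta\#S$. Using $\#S_j\le2\Gamma_{r_j}(S_j)$, we obtain

$$
G_\psi(S)\ge(1-2\beta)\sum_j\Gamma_{r_j}(S_j)\ge(1-2\beta)e^{-2\sqrt a}M .
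$$

(b) Now let $V_j=u+j\tau$, again with $\tau=\sqrt a$, and put

$$
S_j=\{x\in S:V_j\le V(x)<V_j+\tau\},\qquad r_j=\psi e^{V_j/p}.
$$

For $x,y\in S_j$ we have $r_j\le\psi q(x)q(y)\le r$. Subadditivity and Lemma A.2(b) give

$$
G_\psi(S)\le\sum_j\Gamma_{r_j}(S_j)\le\beta\#S+\lambda\psi^{-p}\sum_je^{-V_j}\operatorname{vol}(S_j+B_h).
$$

If $z\in S_j+B_h$, then $e^{-V_j}\le e^{\tau+a}e^{-V(z)}$, and the interval $[V_j,V_j+\tau)$ meets $[V(z)-a,V(z)+a]$. For fixed $z$ and $u$ uniform on $[0,\tau)$, the mean number of intervals that do so is $1+2a/\tau$. Averaging over $u$ yields

$$
G_\psi(S)\le\beta\#S+Me^{3\sqrt a+a}\,Q(S+B_h).
$$

Finally, (A.1) and Lemma A.3 bound $Q(S+B_h)$ by $\mathcal P(A')+O(\kappa ph)$, with a constant depending only on $L$. $\square$

The last lemma shows that a near maximizer of $G_\psi$ has the correct distribution. Its constant is absolute.

**Lemma A.5.** *Let $\varepsilon$ be as in Lemma A.4, and suppose that $\varepsilon\le\delta\le1/16$ and $M=M(\psi)\ge n/2$. If $S\subset\mathcal X$ and $G_\psi(S)\ge(1-\delta)M$, then for every convex $A$,*

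$$
\big|\#(S\cap A)-(1+\alpha)M\,\mathcal P(A)\big|\le18\sqrt\delta\,M .
$$

*Proof.* We may assume $A\subseteq\mathcal X$. For $\mu\in[1/2,2]$, put $\psi'=\psi\mu^{-1/k}$. Then

$$
M(\psi')=\mu^\alpha M\ge n/4,\qquad \mu G_{\psi'}(S')=(\mu-1)\#S'+G_\psi(S').
$$

Lemma A.4(b) at scale $\psi'$ therefore gives, for $S'\subseteq A'$,

$$
(\mu-1)\#S'+G_\psi(S')\le\mu\varepsilon\,\#S'+\mu^{1+\alpha}M\{\mathcal P(A')+\varepsilon\}.
\tag{A.2}
$$

Taking $\mu=2$, $A'=\mathcal X$, and $S'=S$ shows that $\#S\le5M$.

Next let $|\sigma|\le1/4$. Apply (A.2) to $S\cap A$ with $\mu=1+\sigma$, and to $S\setminus A$ with $\mu=1$. Adding the two inequalities and using subadditivity, we get

$$
\sigma\#(S\cap A)+(1-\delta)M\le M\big\{(1+\sigma)^{1+\alpha}\mathcal P(A)+1-\mathcal P(A)+15\varepsilon\big\}.
$$

Since $(1+\sigma)^{1+\alpha}\le1+(1+\alpha)\sigma+2\sigma^2$, it follows that

$$
\sigma\{\#(S\cap A)-(1+\alpha)M\mathcal P(A)\}\le(2\sigma^2+16\delta)M .
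$$

Take $\sigma=\pm\sqrt\delta$. $\square$

## APPENDIX B: PROOFS OF THE THEOREMS

*Proof of Theorem 1.* Since $\Delta(D)\le1$, we may assume that $\varepsilon$ in Lemma A.4 is below a small absolute constant. Choose $\psi$ so that

$$
M(\psi)=M=\frac{n}{1+\alpha-18\sqrt\varepsilon}\in[n/2,2n].
\tag{B.1}
$$

Let $S$ be the set supplied by Lemma A.4(a). Lemma A.5, with $A=\mathcal X$ and $\delta=\varepsilon$, gives $n\le\#S\le n+36\sqrt\varepsilon M$. Deleting a point lowers $G_\psi$ by at most one. Hence some $n$-point design $D'\subset\mathcal X$ satisfies

$$
G_\psi(D')\ge(1-37\sqrt\varepsilon)M .
\tag{B.2}
$$

An MED satisfies the same inequality. Lemma A.5 with $\delta=37\sqrt\varepsilon$, together with (B.1), gives $\Delta(D)=O(\varepsilon^{1/4})$. This is the first assertion.

For $k=\infty$, choose $\psi$ so that $M=n/(1-\varepsilon)$. Lemma A.4(a) supplies at least $n$ points whose interaction terms all vanish. The interaction terms of the MED then vanish too, so $G_\psi(D\cap A')=\#(D\cap A')$. Lemma A.4(b) gives $\mathcal P_n(A')\le\mathcal P(A')+O(\varepsilon)$, both for convex sets and for their complements. Thus $\Delta(D)=O(\varepsilon)$. $\square$

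*Proof of Theorem 2.* Fix $R\ge1$, and let $\mathcal P'$ be the target conditioned on $\bar B_R$. Put $Z_R=\int_{B_R}e^{-pv}$. Since $v\le L2^L$ on $B_1$, we have $Z_R\ge e^{-pL2^L}\operatorname{vol}(B_1)$. The tail condition gives

$$
\mathcal P(\|x\|>R)\le\frac{L^p}{Z_R}\int_{\|x\|>R}\|x\|^{-2p}\,dx\le\Big(\frac{Le^{L2^L}}{R}\Big)^p .
\tag{B.3}
$$

After dilation by $1/R$, the distribution $\mathcal P'$ satisfies Condition B with $\kappa=1$ and a Lipschitz constant depending only on $L$ and $R$. Dilating the points and $\psi$ together changes neither $G_\psi$ nor $M$. The preceding proof therefore supplies $\psi$, $M=\lambda Z_R\psi^{-p}$, and $D'\subset\bar B_R$ satisfying (B.1) and (B.2). For fixed $R$, both $\varepsilon$ and $\psi$ tend to zero as $p/m\to0$, uniformly over the class. Lemma A.2(c) also gives $M\ge(c/\psi)^p$, where $c=c(L,s)$ does not depend on $R$.

We next bound the contribution of $D\setminus\bar B_R$. Deleting a point that belongs to a pair with interaction greater than one does not decrease $G_\psi$. So $G_\psi(D\setminus\bar B_R)$ is at most the size of a set outside $\bar B_R$ in which all pairs satisfy

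$$
\|x-y\|\ge\psi q(x)q(y)\ge\psi\|x\|\,\|y\|/L .
$$

The inversion $x\mapsto x/\|x\|^2$ divides the distance between $x$ and $y$ by $\|x\|\,\|y\|$. It therefore maps this set to a $(\psi/L)$-separated subset of $B_{1/R}$. Consequently,

$$
G_\psi(D\setminus\bar B_R)\le\Big(1+\frac{2L}{R\psi}\Big)^p\le\zeta^pM,\qquad\zeta=\frac{\psi+2L/R}{c}.
$$

Suppose that $\delta'=37\sqrt\varepsilon+\zeta\le1/16$. Since $G_\psi(D)\ge G_\psi(D')$, subadditivity gives $G_\psi(D\cap\bar B_R)\ge(1-\delta')M$. Lemma A.5 and (B.1) then show that, for every convex $A$,

$$
\mathcal P_n(A\cap\bar B_R)=\mathcal P'(A)+O(\sqrt{\delta'}),
$$

with an absolute constant. Taking $A=\mathbb R^p$ shows that $\mathcal P_n(\|x\|>R)=O(\sqrt{\delta'})$. Hence

$$
\Delta(D)\le O(\sqrt{\delta'})+\mathcal P(\|x\|>R).
$$

In view of (B.3), the theorem follows by first choosing $R$ large and then choosing $m/p$ large. $\square$

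*Proof of Theorem 3.* We use a fooling function, a device from numerical integration (Bakhvalov 1959). In this proof $x^{(1)}$ denotes the first coordinate of $x$.

Let $v_0=0$ on the ball or cube, and $v_0(x)=\|x\|^2/2$ on $\mathbb R^p$. Let $\mathcal P^0$ be the corresponding target and $D$ an MED for it. In each case $\mathcal P^0$ is symmetric, and the density of $x^{(1)}$ is at most $\sqrt p$. Since $\operatorname{vol}(B_1)\le(2\pi e/p)^{p/2}$, the joint density is at most $3^p/\operatorname{vol}(B_1)$.

Put $u=\min(1/m,1/p)/24$ and $A=\{x:x^{(1)}>0\}$, and define

$$
w(x)=\min\{u,\ \operatorname{dist}(x,D),\ \max(x^{(1)},0)\},\qquad v_1=v_0+w .
$$

Both $v_0$ and $v_1$ satisfy the relevant condition with $L=1$. Passing from $v_0$ to $v_1$ leaves the charges on $D$ unchanged and decreases no other charge. So $D$ is also an MED for the target $\mathcal P^1$ defined by $v_1$.

The density bounds give

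$$
\mathcal P^0(\operatorname{dist}(x,D)<u)\le n(3u)^p\le\tfrac18,\qquad\mathcal P^0(0<x^{(1)}<u)\le\tfrac1{24}.
$$

Thus $w=u$ on a subset of $A$ of $\mathcal P^0$-probability at least $1/3$, while $w=0$ outside $A$. With $I=\int_Ae^{-pw}\,d\mathcal P^0$, we obtain

$$
\mathcal P^0(A)-\mathcal P^1(A)=\frac{1/2-I}{1+2I}\ge\frac{1-e^{-pu}}6\ge\frac{pu}7 .
$$

The number $\mathcal P_n(A)$ therefore differs from one of these two probabilities by at least $pu/14$. $\square$

*Proof of Theorem 4.* Let $d_n$ be the maximin distance for $n$ points. Put $H_n=p/d_n^2$ for $n\ge2$, and $H_1=0$. This sequence is nondecreasing, and $H_n\ge1$ for $n\ge2$.

If $(n-1)\operatorname{vol}(B_d)<1$, then $n$ points can be placed one after another at mutual distances at least $d$. Together with the bound on $\operatorname{vol}(B_1)$, this gives $H_n\le2\pi e\,n^{2/p}$.

Set $\theta=\eta/\{8\log(1/\eta)\}$, which is at most $1/32$, and define

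$$
\mathcal E=\{n\ge2:H_n-H_{\lceil\eta n\rceil}\ge\theta/2\}.
$$

Writing each difference as a sum of increments, we have

$$
\sum_{n\le N}\frac{H_n-H_{\lceil\eta n\rceil}}n\le\sum_{i<N}(H_{i+1}-H_i)\sum_{i<n\le i/\eta}\frac1n\le H_N\log(1/\eta).
$$

Since $32\pi e<274$, this proves (2).

Now let $n\notin\mathcal E$, $d=d_n$, and $w=\theta/H_n$. Call a design point *interior* if at most $d^2/4$ of its coordinates lie outside $(w,1-w)$. Projection onto $[w,1-w]^p$ moves an interior point by at most $wd/2$. Project the interior points in this way, and then dilate the smaller cube onto $[0,1]^p$. The resulting points have mutual distances at least

$$
\frac{d(1-w)}{1-2w}\ge d(1+w).
$$

If there were at least $\lceil\eta n\rceil$ interior points, we would have $H_{\lceil\eta n\rceil}\le H_n/(1+w)$. Then $H_n-H_{\lceil\eta n\rceil}\ge\theta/(1+w)\ge\theta/2$, contrary to $n\notin\mathcal E$. So fewer than $\eta n$ points are interior.

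Select each coordinate independently with probability $\gamma=\min\{1,4\log(1/\eta)/d^2\}$. Let $A$ be the box on which all selected coordinates lie in $(w,1-w)$. A point that is not interior lies in $A$ with probability at most $\eta$. Therefore $\mathrm E\,\mathcal P_n(A)\le2\eta$. On the other hand,

$$
\mathrm E\operatorname{vol}(A)=(1-2w\gamma)^p\ge1-2\theta d^2\gamma\ge1-\eta .
$$

Some selection thus gives $\operatorname{vol}(A)-\mathcal P_n(A)\ge1-3\eta$. $\square$
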